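# The Optimal Cluster Radius of Preconditioners Built from Poisson Solves and Stable Local Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Finite Element approximations of convection-diffusion equations on shape-regular meshes of the unit square. The preconditioners considered are finite sums of products of at most $k$ Poisson solves with local matrices. The local matrices must be uniformly bounded in the energy norms, but may depend on the coefficients in any way. For uniformly elliptic diffusion coefficients with a Lipschitz effective (homogenized) tensor, and a fixed regular convection field, the smallest radius of a strong cluster at unity is exactly $1/T_k((\kappa+1)/(\kappa-1))$. Here $T_k$ is the Chebyshev polynomial and $\kappa$ is the largest anisotropy ratio of that tensor. Lower bounds of the same form hold for fixed scalar coefficients oscillating near one vertex. In particular, for $a(\mathbf x)=2+\sin(1/|\mathbf x|)$ no preconditioner of this class gives a proper cluster, whereas two solves suffice for every positive coefficient continuous on the closed square.

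## 1. Introduction

Consider the convection-diffusion problem

$$
\operatorname{div}(-a\nabla u+\vec\beta u)=f\ \text{ in }\Omega=(0,1)^2,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

and let $A$ be its Finite Element (FE) matrix. Russo and Tablino Possio [14] apply the Preconditioned Hermitian/Skew-Hermitian Splitting (PHSS) method [3] with $P=D^{1/2}LD^{1/2}$, where $L$ is the discrete Laplacian and $D$ is diagonal. For coercive problems with $a\in C^2(\overline\Omega)$ and $\vec\beta\in C^1(\overline\Omega)$ on uniform meshes, they prove that the eigenvalues of $P^{-1}\mathrm{Re}(A)$ are properly clustered at $1$. Their experiments show that this property is lost when $a$ has a jump. The scaling goes back to Concus and Golub [4]. It is analyzed for FE matrices also in [15, 13], and has recently been adopted in computational homogenization [11].

The principle behind [14] is that only local operations and a Poisson solver should be needed. One may hope to extend its results through a better diagonal, banded factors, small subdomain solves, or more Poisson solves. We determine how far such improvements can go, provided the local factors are uniformly bounded in the energy norms. We call these preconditioners *Poisson schemes*. The *depth* of a scheme is the number of consecutive solves.

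The obstruction is the anisotropy created by oscillations of the coefficient. Put

$$
\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad 
\gamma_k(\kappa)=\frac{2\rho(\kappa)^k}{1+\rho(\kappa)^{2k}}=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad \gamma_k(1)=0 .
$$

Let $\vec\beta$ be fixed and regular. Let the diffusion coefficient, which may vary with the mesh, be uniformly elliptic and have a Lipschitz effective tensor of anisotropy $\kappa$. We prove that the best cluster radius at depth $k$ is exactly $\gamma_k(\kappa)$. The proper cluster of [14] corresponds to $\kappa=k=1$. If $\kappa>1$, no depth gives one.

We then transfer the lower bound to fixed coefficients. It applies to a bounded, uniformly positive $a$ that is analytic on $\overline\Omega$ except at one vertex, and to convection fields with a bounded stream function of the same kind. For an explicit coefficient with values $1$ and $K$, no scheme of depth $k$ improves on the classical bound for $2k$ Chebyshev steps preconditioned by $L$ alone.

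The closest earlier results concern specific preconditioners or other models. The spectrum of Laplacian-preconditioned operators is described in [6] for scalar coefficients and in [7] for tensors, which governs polynomials in $L^{-1}A$. Axelsson and Karátson [2] show that two elliptic differential operators are compact-equivalent only if their principal parts are proportional. Serra Capizzano and Tyrtyshnikov [16] exclude superlinear circulant-like preconditioners for multilevel Toeplitz matrices. The matrix-vector lower bounds of [5] rely on the matrix being unknown to the algorithm. Here the coefficient is known, and the local factors may be tailored to it at unlimited cost. We know of no earlier lower bound in this generality.

Sections 2 and 3 introduce the discretization and the cluster radius, and section 4 defines the preconditioners. Section 5 proves the lower bound and its attainment. Section 6 treats fixed coefficients, and section 7 discusses iteration counts and open questions.

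## 2. Finite Element approximation

Fix any shape-regular sequence of triangulations of $\Omega$ with mesh size $h\to0$. Let $V_h\subset H^1_0(\Omega)$ be the space of complex continuous piecewise linear functions, identified with their values at the internal nodes $\mathbf x_i$. We omit the index $h$ on matrices, and write $\|\cdot\|_0$ for the $L^2$ norm. All integrals are evaluated exactly.

We allow $a=a_h$ and $\vec\beta=\vec\beta_0+(\partial_y\psi_h,-\partial_x\psi_h)$, with real coefficients such that

$$
0<a_0\le a_h\le a_1,\qquad |\psi_h|\le a_1,\qquad \vec\beta_0\in C^1(\overline\Omega),\quad \operatorname{div}\vec\beta_0\ge0 . \tag{2.1}
$$

Here $a_h,\psi_h$ are measurable, and $a_0,a_1,\vec\beta_0$ do not depend on $h$. For a scalar or tensor field $\mathbf b$, define

$$
v^H\Theta(\mathbf b)u=\int_\Omega\mathbf b\nabla u\cdot\nabla\bar v,\qquad 
v^H\Psi u=-\int_\Omega u\,\vec\beta_0\cdot\nabla\bar v .
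$$

After integrating the term containing $\psi_h$ by parts, the matrix of (1.1) is

$$
A=\Theta(\mathbf a_h)+\Psi,\qquad \mathbf a_h=\begin{pmatrix}a_h&\psi_h\\-\psi_h&a_h\end{pmatrix}.
$$

For nonsmooth $\psi_h$ this is the definition of $A$. We put $L=\Theta(1)$ and $\Theta=\Theta(a_h)$, the Hermitian part of $\Theta(\mathbf a_h)$.

**Definition 2.1.** A real, bounded, uniformly positive definite tensor field $\mathbf a_*$ is an *effective tensor* if, for every $f\in H^{-1}(\Omega)$, the FE solutions $\Theta(\mathbf a_h)^{-1}f$ converge weakly in $H_0^1(\Omega)$ to $\mathcal A_*^{-1}f$, where $\mathcal A_*=-\operatorname{div}(\mathbf a_*\nabla\,\cdot\,)$. Its *anisotropy* $\kappa$ is the essential supremum of the ratio between the larger and the smaller eigenvalue of the symmetric part of $\mathbf a_*(\mathbf x)$.

For a fixed $a$ and $\psi_h=0$ we have $\mathbf a_*=aI$. Other examples come from the classical formula for layered media.

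**Lemma 2.2** [12]**.** *Let $a^\delta,\psi^\delta$ satisfy the bounds in (2.1) and depend only on $\nu\cdot\mathbf x$, where $|\nu|=1$. Let $\mathbf a^\delta$ be the associated tensor. Assume one of the following as $\delta\to0$, with weak-$*$ limits and constants $\lambda_\parallel,\lambda_\perp$:*

- (D) $\psi^\delta=0$, $\ a^\delta\rightharpoonup\lambda_\parallel$, $\ 1/a^\delta\rightharpoonup1/\lambda_\perp$;
- (C) $a^\delta=\lambda_\perp=1$, $\ \psi^\delta\rightharpoonup0$, $\ 1+(\psi^\delta)^2\rightharpoonup\lambda_\parallel$.

*If $u^\delta\rightharpoonup u$ in $H^1(U)$ and $-\operatorname{div}(\mathbf a^\delta\nabla u^\delta)=f$ in an open set $U$, then $-\operatorname{div}(\mathbf a_*\nabla u)=f$ in $U$, where*

$$
\mathbf a_*=\lambda_\perp\nu\nu^T+\lambda_\parallel(I-\nu\nu^T). \tag{2.2}
$$

Thus, if $g$ is periodic, bounded and uniformly positive, the coefficients $a_h=g(y/\delta_h)$ have a constant effective tensor for a suitable slowly decreasing $\delta_h\to0$. Its anisotropy is $\langle g\rangle\langle1/g\rangle$, where $\langle\cdot\rangle$ denotes the mean over a period.

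Let $\Lambda(w)=\operatorname{diag}(w(\mathbf x_i))$, so that $\Lambda(w)u$ is the nodal interpolant of $wu$.

**Lemma 2.3.** *If $w:\overline\Omega\to\mathbb C$ has Lipschitz constant $\ell$, then for $u\in V_h$*

$$
\|\nabla(\Lambda(w)u)-w\nabla u\|_0\le C\ell\|u\|_0,\qquad \|\Lambda(w)u-wu\|_0\le Ch\ell\|u\|_0,
$$

*where $C$ depends only on shape regularity.*

*Proof.* On a triangle with nodal basis $\varphi_i$, the two differences are $\sum_i(w(\mathbf x_i)-w)u_i\nabla\varphi_i$ and $\sum_i(w(\mathbf x_i)-w)u_i\varphi_i$. They are bounded by $C\ell\max|u_i|$ and $h\ell\max|u_i|$. Finally, $\max|u_i|^2$ is at most a constant times the mean of $|u|^2$ on the triangle. ∎

## 3. Preconditioned HSS method and cluster radius

Let $P$ be Hermitian positive definite. By [3], the spectral radius of the PHSS iteration with parameter $\alpha>0$ is at most

$$
\sigma(\alpha)=\max\Big\{\Big|\frac{\alpha-\lambda}{\alpha+\lambda}\Big|:\ \lambda\text{ is an eigenvalue of }P^{-1}\mathrm{Re}(A)\Big\}.
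$$

Equality holds when $A$ is Hermitian. The minimum over $\alpha$ is $\sigma(\alpha^*)=\rho(\varkappa)$, where $\varkappa$ is the ratio of the extreme eigenvalues.

To quantify clustering, let $\{T_h\}$ be a uniformly bounded sequence of operators between finite-dimensional Hilbert spaces, with singular values $s_1\ge s_2\ge\cdots$. Set

$$
[T]=\inf_m\ \limsup_{h\to0}s_m(T_h).
$$

By Ky Fan's inequalities, $[\,\cdot\,]$ is subadditive and submultiplicative. We call $T$ *negligible* if $[T]=0$.

**Definition 3.1.** The *cluster radius* of a sequence $Q$ of approximate inverses of $A$ is $\operatorname{rad}(Q)=[I-QA]$, computed in the energy inner product $v^H\Theta u$.

Thus $\operatorname{rad}(Q)$ is the least $r$ such that, for every $\varepsilon>0$, the number of singular values of $I-QA$ above $r+\varepsilon$ stays bounded. Radius zero means a proper cluster.

Let $V_+$ be the space of nodal vectors with norm $\|u\|_+^2=u^HLu$. Let $V_-$ be its dual, the space of load vectors with norm $\|f\|_-^2=f^HL^{-1}f$.

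**Lemma 3.2.** *If $|v^HTu|\le C(\|u\|_0\|v\|_++\|u\|_+\|v\|_0)$ uniformly in $h$, then $T:V_+\to V_-$ is negligible. In particular, $\Psi$ and $\Psi^H$ are negligible.*

*Proof.* Let $\mu_m$ be the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. On the subspace of $V_h$ that is $L^2$-orthogonal to the first $m$ eigenfunctions,

$$
\|u\|_0\le\mu_{m+1}^{-1/2}\|u\|_+ . \tag{3.1}
$$

Compressing $T$ to this subspace changes it by rank at most $2m$. Hence $s_{2m+1}(T)\le2C\mu_{m+1}^{-1/2}$. ∎

## 4. Preconditioning strategy

A matrix sequence $X$ is *local* if $X_{ij}=0$ whenever $|\mathbf x_i-\mathbf x_j|>r_h$, for some $r_h\to0$. The range $r_h$ may decrease arbitrarily slowly. We say that $X$ has *type* $(+,-)$ if it is uniformly bounded from $V_+$ to $V_-$, and similarly for the other pairs of signs.

**Definition 4.1.** A *word of depth* $j\ge1$ is a sequence

$$
X_jL^{-1}X_{j-1}L^{-1}\cdots X_1L^{-1}X_0, \tag{4.1}
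$$

where all the $X_i$ are local, $X_0$ has type $(-,-)$, $X_j$ has type $(+,+)$, and the others have type $(+,-)$. A word of depth $0$ is a local sequence of type $(-,+)$. A *Poisson scheme of depth $k$* is a sum of finitely many words of depth at most $k$, their number being independent of $h$.

The types express stability. They ensure that solving each Poisson problem with relative energy error $\eta\le1$ changes $Qf$ by $O(\eta\|f\|_-)$, uniformly in $h$.

For $Q=XL^{-1}X^H$ with $X$ local, stability follows from spectral boundedness. Indeed, a uniform upper bound on the eigenvalues of $Q\Theta$ gives $XL^{-1}X^H\le CL^{-1}$. This says that $X^H$ has type $(-,-)$, and hence that $X$ has type $(+,+)$. So the inverse of every spectrally equivalent diagonal scaling of $L$ has depth one.

Stiffness matrices are local of type $(+,-)$. Therefore, if $Q$ has depth $k$ and $p$ is a polynomial with $p(0)=1$, then

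$$
p(QA)=I-Q'A\quad\text{for a Poisson scheme $Q'$ of depth }k\deg p. \tag{4.2}
$$

**Remark 4.2.** Every Poisson scheme has type $(-,+)$. By Lemma 3.2, its radius does not depend on $\vec\beta_0$, so in the proofs of sections 5 and 6 we take $\vec\beta_0=0$.

Suppose that $\psi_h=0$ and that $Q=P^{-1}$ is Hermitian positive definite. The singular values of $I-Q\Theta$ are then the moduli of its eigenvalues. Also, $Q^{1/2}\mathrm{Re}(\Psi)Q^{1/2}$ is negligible in the Euclidean norm. By Weyl's inequalities, $\operatorname{rad}(Q)$ is the radius of the strong eigenvalue cluster of $P^{-1}\mathrm{Re}(A)$ about $1$. In particular, $\operatorname{rad}(Q)=0$ is exactly the clustering property proved in [14].

## 5. Spectral analysis and clustering properties in the case of an effective tensor

We first show that the weak limit of a Poisson scheme has a symbol, which is a polynomial of degree at most $2k-2$ in the direction. Local factors may oscillate arbitrarily, but they cannot raise this degree. The separation of weak limits from localized oscillations is in the spirit of Tartar [17].

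For use in section 6, we allow a dilation. Either $\delta_h=1$ and $\mathcal O=\Omega$, or $\delta_h\to0$ and $\mathcal O=(0,\infty)^2$. Meshes and coefficients are dilated by $1/\delta_h$, and FE functions are extended by zero. In two dimensions this does not change the stiffness matrices. We assume that $h/\delta_h\to0$ and that $r_h/\delta_h\to0$ for all local factors involved.

Let $H_+$ be the completion of $C_c^\infty(\mathcal O)$ in the norm $\|\nabla u\|_0$, and let $H_-$ be its antidual. Put $G=(-\Delta)^{-1}:H_-\to H_+$. The boundary condition gives $\|u\|_{L^2(\mathcal O\cap(0,R)^2)}\le R\|\nabla u\|_0$, so $H_+$ embeds compactly in $L^2_{\rm loc}$. An operator $Y$ between these spaces is *local* if $Yz$ vanishes on every open set on which $z$ vanishes.

To avoid repeated extraction of subsequences, limits in $h$ are taken along a fixed free ultrafilter up to Proposition 5.4. For $Q$ of type $(-,+)$ and $f\in H_-$, let $\overline Qf\in H_+$ be the weak limit of $Q$ applied to the load vector of $f$.

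**Lemma 5.1.** *If $Q$ is a Poisson scheme of depth $k$, then $\overline Q$ is a finite sum of products $Y_jGY_{j-1}\cdots GY_0$ with $0\le j\le k$. The $Y_i$ are bounded local operators, of the types listed in Definition 4.1.*

*Proof.* Let $\mathcal S_\pm$ be the spaces of bounded sequences in $V_\pm$, modulo those whose norm tends to zero. Define bounded maps $\iota:H_\pm\to\mathcal S_\pm$ and $\pi:\mathcal S_\pm\to H_\pm$ as follows.

For the sign $+$, $\iota u$ is any sequence of FE functions converging strongly to $u$, and $\pi$ is the weak limit. For the sign $-$, $\iota f$ is the sequence of load vectors, and $\langle\pi(f_h),v\rangle=\lim v_h^Hf_h$ with $(v_h)=\iota v$. The Galerkin equations and Céa's lemma give

$$
\pi\iota=I,\qquad L^{-1}\iota=\iota G,\qquad \pi L^{-1}=G\pi. \tag{5.1}
$$

Let $\chi\in C_c^\infty(\mathcal O)$ be real. The second derivatives of a FE function $u$ vanish on each triangle, so the standard interpolation estimate yields

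$$
\|\nabla(\Lambda(\chi)u-\chi u)\|_0\le C_\chi(h/\delta_h)\|u\|_+ . \tag{5.2}
$$

By (5.2) and duality, $\Lambda(\chi)$ is bounded on $\mathcal S_\pm$, and for both signs $\pi\Lambda(\chi)=\chi\pi$ and $\Lambda(\chi)\iota=\iota\chi$.

Say that $z\in\mathcal S_\pm$ *vanishes on* an open set $U$ if $\Lambda(\chi)z=0$ for all real $\chi\in C_c^\infty(U)$. The last two identities show that $\iota$ and $\pi$ preserve vanishing. So does each factor $X$ in (4.1). Indeed, if $\chi'\in C_c^\infty(U)$ equals $1$ near $\operatorname{supp}\chi$, then $\Lambda(\chi)X=\Lambda(\chi)X\Lambda(\chi')$ for small $h$.

We claim that $N=L^{-1}-\iota G\pi$ also preserves vanishing. Let $f\in\mathcal S_-$ vanish on $U$, and put $g=f-\iota\pi f$ and $u=Nf=L^{-1}g$. Then $g$ vanishes on $U$. Moreover $\pi u=G\pi g=0$, so $u_h\to0$ in $L^2_{\rm loc}$. For real $\chi\in C_c^\infty(U)$,

$$
\|\nabla(\chi u_h)\|_0^2=\mathrm{Re}\int\nabla u_h\cdot\nabla(\chi^2\bar u_h)+\int|\nabla\chi|^2|u_h|^2 . \tag{5.3}
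$$

The last integral tends to zero. By (5.2), the preceding one equals $u_h^H\Lambda(\chi^2)g_h+o(1)$, which also tends to zero. Hence $\Lambda(\chi)u=0$, as claimed.

Now substitute $L^{-1}=\iota G\pi+N$ in $\overline Q=\pi Q\iota$ and expand. Each term has at most $k$ factors $G$. The remaining factors form blocks $\pi XNX\cdots NX\iota$, which are bounded, local and of the stated types. ∎

Write $e_\zeta(\mathbf x)=e^{\mathrm i\zeta\cdot\mathbf x}$. For $\phi\in C_c^\infty(\mathcal O)$, one integration by parts gives $\|\phi e_\zeta\|_-=O(|\zeta|^{-1})$. Expanding $\Delta(\phi e_\zeta)$ then shows that, as $|\zeta|\to\infty$,

$$
\big\|G(|\zeta|\phi e_\zeta)-|\zeta|^{-1}\phi e_\zeta\big\|_+\to0,\qquad 
\|\phi e_\zeta\|_\pm=|\zeta|^{\pm1}(\|\phi\|_0+o(1)). \tag{5.4}
$$

**Lemma 5.2.** *Let $Y$ be a bounded local operator.*

1. *If $Y$ has type $(-,+)$, then $Y=0$.*
2. *If $Y$ has type $(+,+)$ or $(-,-)$, it acts on test functions as multiplication by a function in $L^\infty\cap H^1_{\rm loc}$.*
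3. *If $Y$ has type $(+,-)$, then $Y=-\operatorname{div}(\mathbf b\nabla\,\cdot\,)+Y'$. Here $\mathbf b\in L^\infty$, and $Y'$ acts on test functions as a first order operator with distributional coefficients.*

*Proof.* A continuous map $C_c^\infty\to\mathcal D'$ whose kernel is supported on the diagonal is a locally finite sum $\sum c_\alpha\partial^\alpha$ with $c_\alpha\in\mathcal D'$ [9, Theorem 5.2.3]. This applies to $Y$.

Suppose that $Y$ has order exactly $d$ on a relatively compact open set. For test functions $\phi,\varphi$ supported there, $\langle Y(\phi e_\zeta),\varphi e_\zeta\rangle$ is a polynomial in $\zeta$ of degree at most $d$. Its part of degree $d$ is $\sum_{|\alpha|=d}(\mathrm i\zeta)^\alpha\langle c_\alpha\phi,\varphi\rangle$. By (5.4), the polynomial is bounded by

$$
\|Y\|\,|\zeta|^{d_0}(\|\phi\|_0\|\varphi\|_0+o(1)),
$$

with $d_0=-2,0,2$ in the three cases. Thus $d\le d_0$, which proves the first claim because test functions are dense in $H_-$.

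In the other cases, the same estimate gives $|\langle c_\alpha\phi,\varphi\rangle|\le C\|Y\|\|\phi\|_0\|\varphi\|_0$ for $|\alpha|=d_0$. Hence these $c_\alpha$ belong to $L^\infty$, and the third claim follows. In the second case, $Y$ or its adjoint maps test functions into $H_+$, so the multiplier is also in $H^1_{\rm loc}$. ∎

Fix a unit vector $\omega$ and frequencies with $|\zeta_l|\to\infty$ and $\omega_l=\zeta_l/|\zeta_l|\to\omega$. We call $(u_l)\subset H_+$ a *wave of amplitude* $\phi\in L^2(\mathcal O)$ if

$$
\|\nabla u_l-\mathrm i\omega\phi e_{\zeta_l}\|_0\to0 .
$$

We call $(f_l)\subset H_-$ a wave of amplitude $\phi$ if $(Gf_l)$ is one. Waves have the following properties.

- **(W1)** They converge weakly to zero. The inner product, or duality pairing, of two waves tends to the $L^2$ inner product of their amplitudes. Hence, to show that a bounded operator multiplies amplitudes by a given $L^\infty$ function, it suffices to test one wave for each amplitude in a dense set.
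- **(W2)** For $\phi\in C_c^\infty$, the sequence $|\zeta_l|^{\mp1}\phi e_{\zeta_l}$ is a wave in $H_\pm$ of amplitude $\phi$, by (5.4).
- **(W3)** For $F\in L^2(\mathcal O)^2$, the sequence $-\operatorname{div}(Fe_{\zeta_l})$ is a wave of amplitude $-\mathrm i\omega\cdot F$. This follows from (W2) for test fields, and then by density.

By (W3), every amplitude occurs, and $-\operatorname{div}(\mathbf b\nabla\,\cdot\,)$ multiplies amplitudes by $\omega\cdot\mathbf b\omega$ whenever $\mathbf b\in L^\infty$. If $\mathbf b$ is real and uniformly positive definite, the inverse operator therefore divides amplitudes by $\omega\cdot\mathbf b\omega$.

**Lemma 5.3.** *Let $Q$ be a Poisson scheme of depth $k\ge1$. There is a function $q(\mathbf x,\omega)$, a finite sum of terms*

$$
c(\mathbf x)\prod_{i=1}^{j-1}\omega\cdot\mathbf b_i(\mathbf x)\omega,\qquad 1\le j\le k,\quad c\in L^\infty\cap H^1_{\rm loc},\quad \mathbf b_i\in L^\infty, \tag{5.5}
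$$

*with the following property. For every $\omega$, the frequencies can be chosen so that $\overline Q$ maps each wave of amplitude $\phi$ to a wave of amplitude $q(\cdot,\omega)\phi$.*

*Proof.* We examine the factors given by Lemmas 5.1 and 5.2. The operator $G$ preserves amplitudes.

A multiplier $c$ of type $(+,+)$ multiplies amplitudes by $c$, as one sees by differentiating $|\zeta_l|^{-1}c\phi e_{\zeta_l}$ for $\phi\in C_c^\infty$. For type $(-,-)$, write

$$
|\zeta_l|c\phi e_{\zeta_l}=-\operatorname{div}(\mathrm i\omega_lc\phi e_{\zeta_l})+\mathrm i\,(\omega_l\cdot\nabla(c\phi))e_{\zeta_l}.
$$

The first term is a wave of amplitude $c\phi$ by (W3). The second has fixed compact support and tends weakly to zero in $L^2$, hence strongly in $H_-$.

It remains to choose the frequencies so that each of the finitely many remainders $Y'$ sends waves to sequences tending to zero. For test functions $\phi$,

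$$
Y'(\phi e_\zeta)=\Big(Y'\phi+\mathrm i\sum_{t=1}^2\zeta^{(t)}\big(Y'(x_t\phi)-x_tY'\phi\big)\Big)e_\zeta ,
$$

where $\zeta^{(t)}$ and $x_t$ are the coordinates. The coefficients on the right are compactly supported elements of $H_-$. On a fixed compact subset of $\mathcal O$, the norms of $H_-$ and $H^{-1}(\mathbb R^2)$ are equivalent. Let $\phi$ run through a countable set dense in $L^2$. By (W1) and (W2), it suffices to achieve $\|g_me_{\zeta_l}\|_{H^{-1}}\to0$ for each member of a countable family $g_m\in H^{-1}(\mathbb R^2)$.

Choose weights $w_m>0$ such that $d\mu=\sum_mw_m|\hat g_m(\eta)|^2(1+|\eta|^2)^{-1}d\eta$ is a finite measure. Then

$$
\Phi(\zeta):=\sum_mw_m\|g_me_\zeta\|_{H^{-1}}^2=\int\frac{1+|\eta|^2}{1+|\eta+\zeta|^2}\,d\mu(\eta).
$$

Average over $2^n\le|\zeta|\le2^{n+1}$, and let $E_n=\{2^{n-1}\le|\eta|\le2^{n+2}\}$. The averaged integrand is at most $Cn$ on $E_n$, and at most $C\min\{1,4^{-n}(1+|\eta|^2)\}$ elsewhere. By dominated convergence, the mean of $\Phi$ is at most $Cn\,\mu(E_n)+o(1)$.

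Since $\sum_n\mu(E_n)<\infty$, we have $\liminf n\,\mu(E_n)=0$. Along a subsequence, the means are thus bounded by positive numbers $\varepsilon_n\to0$. The sector of the annulus centered on $\omega$ with relative area $\sqrt{\varepsilon_n}$ contains a point where $\Phi\le\sqrt{\varepsilon_n}$. These points are the required frequencies. ∎

**Proposition 5.4.** *Let $\mathbf a_*$ be a real, bounded, uniformly positive definite tensor on $\mathcal O$, of anisotropy $\kappa$. Assume that $A^{-1}f\rightharpoonup\mathcal A_*^{-1}f$ for every $f\in H_-$. Put $C_0=1+\sup_h\|\psi_h\|_\infty/a_0$. Every Poisson scheme of depth $k\ge1$ satisfies*

$$
|1-(\omega\cdot\mathbf a_*(\mathbf x)\omega)\,q(\mathbf x,\omega)|\le C_0\operatorname{rad}(Q) \tag{5.6}
$$

*for almost every $\mathbf x$ and every unit vector $\omega$. Consequently $C_0\operatorname{rad}(Q)\ge\gamma_k(\kappa)$.*

*Proof.* Let $\varepsilon>\operatorname{rad}(Q)$. For small $h$ we can write $I-QA=Z+F$, where $Z$ has energy norm at most $\varepsilon$, and $F$ has uniformly bounded rank and norm. For $u=A^{-1}f$ we have $\|u\|_\Theta^2=\mathrm{Re}\langle f,u\rangle$ and $\|f\|_{\Theta^{-1}}\le C_0\|u\|_\Theta$. Therefore

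$$
|\langle f,(A^{-1}-Q-FA^{-1})f\rangle|=|\langle f,Zu\rangle|\le C_0\varepsilon\,\mathrm{Re}\langle f,A^{-1}f\rangle .
$$

The weak limit $F_*$ of $FA^{-1}$ has finite rank, as one sees by taking weak limits in its singular value decomposition. Hence, for all $f\in H_-$,

$$
|\langle f,(\mathcal A_*^{-1}-\overline Q-F_*)f\rangle|\le C_0\varepsilon\,\mathrm{Re}\langle f,\mathcal A_*^{-1}f\rangle .
$$

Insert a wave $(f_l)$ of amplitude $\phi$, with the frequencies of Lemma 5.3. Since $F_*f_l\to0$, we obtain, with $\lambda=\omega\cdot\mathbf a_*\omega$,

$$
\Big|\int(\lambda^{-1}-q)|\phi|^2\Big|\le C_0\varepsilon\int\lambda^{-1}|\phi|^2\qquad\text{for all }\phi\in L^2(\mathcal O).
$$

Lebesgue differentiation gives (5.6) almost everywhere for each $\omega$. Using a countable dense set of directions and continuity, we get it for all $\omega$ at once.

Fix such an $\mathbf x$, and suppose that the symmetric part of $\mathbf a_*(\mathbf x)$ has eigenvalues $\lambda_1>\lambda_2$. In its principal axes, $\omega=(\cos\theta,\sin\theta)$ and $\lambda=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$. By (5.5), the part of $q$ that is even in $\theta$ is a polynomial of degree at most $k-1$ in $\cos^2\theta$, hence in $\lambda$. Call it $p(\lambda)$. Averaging over $\pm\theta$ in (5.6) gives

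$$
\max_{\lambda_2\le\lambda\le\lambda_1}|1-\lambda p(\lambda)|\le C_0\operatorname{rad}(Q).
$$

By the extremal property of Chebyshev polynomials, the left side is at least $\gamma_k(\lambda_1/\lambda_2)$. Take the essential supremum over $\mathbf x$. ∎

We now return to the original meshes.

**Theorem 5.5.** *Assume (2.1) and the existence of an effective tensor of anisotropy $\kappa$. Every Poisson scheme of depth $k\ge1$ satisfies $\operatorname{rad}(Q)\ge\rho(\kappa)^k$. If $\psi_h=0$, then $\operatorname{rad}(Q)\ge\gamma_k(\kappa)$.*

*Proof.* The second claim is Proposition 5.4 with $C_0=1$. For the first, apply the proposition to the scheme given by (4.2) with $p(t)=(1-t)^j$:

$$
C_0\operatorname{rad}(Q)^j\ge C_0[(I-QA)^j]\ge\gamma_{jk}(\kappa)\ge\rho(\kappa)^{jk}.
$$

Take $j$th roots and let $j\to\infty$. ∎

The theorem applies to every subsequence of meshes. So the number of singular values of $I-QA$ above any level smaller than the bound tends to infinity.

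To attain the bound, we apply the diagonal scaling of [4, 14] to the effective tensor. We then place the result between two shifted solves, as in the iteration of Armstrong, Hannukainen, Kuusi and Mourrat [1].

**Theorem 5.6.** *Assume (2.1), $\psi_h=0$, and that the effective tensor exists and is Lipschitz on $\overline\Omega$. For every $k\ge1$,*

$$
\min\{\operatorname{rad}(Q):\ Q\text{ is a Poisson scheme of depth }k\}=\gamma_k(\kappa).
$$

*A minimizer can be chosen that uses at most $k$ solves in total and, for small $h$, is symmetric positive definite and spectrally equivalent to $\Theta^{-1}$. If $\mathbf a_*$ is constant, it also satisfies $\|I-Q\Theta\|_\Theta\to\gamma_k(\kappa)$.*

*Proof.* Write $\gamma=\gamma_k(\kappa)$. By Theorem 5.5, only the upper bounds need proof. Since $\mathcal A_*$ is symmetric, we may replace $\mathbf a_*$ by its symmetric part. Put $\Theta_*=\Theta(\mathbf a_*)$.

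*Step 1: the effective problem.* The function $w=\lambda_{\min}(\mathbf a_*)^{-1/2}$ and its reciprocal are Lipschitz. Put

$$
W=\Lambda(w),\qquad \widetilde\Theta=\Theta(w^2\mathbf a_*),\qquad B=W\widetilde\Theta^{-1}W .
$$

By Lemma 2.3 and duality, $W$ and $W^{-1}$ have types $(+,+)$ and $(-,-)$. Thus $B$ is spectrally equivalent to $\Theta^{-1}$. By Lemmas 2.3 and 3.2, $\widetilde\Theta-W\Theta_*W$ is negligible. Hence so is

$$
\Theta_*^{-1}-B=\Theta_*^{-1}W^{-1}(\widetilde\Theta-W\Theta_*W)\widetilde\Theta^{-1}W .
$$

This difference is zero if $\mathbf a_*$ is constant.

We have $L\le\widetilde\Theta\le\kappa L$. Choose a real polynomial $p$ of degree at most $k-1$ with $|1-tp(t)|\le\gamma$ on $[1,\kappa]$. The scheme $\widehat Q=Wp(L^{-1}\widetilde\Theta)L^{-1}W$ uses at most $k$ solves, and

$$
\pm(B-\widehat Q)\le\gamma B. \tag{5.7}
$$

*Step 2: transfer to $\Theta$.* Let $M$ be the mass matrix, and let $\varepsilon_h$ be the norm of $M(\Theta^{-1}-\Theta_*^{-1})M$ from $V_+$ to $V_-$. Then $\varepsilon_h\to0$. Indeed, bounded sequences $u_h,v_h\in V_+$ have subsequences converging in $L^2$, say to $u,v$. Both $\Theta^{-1}Mu_h$ and $\Theta_*^{-1}Mu_h$ then converge weakly to $\mathcal A_*^{-1}u$, so the $L^2$ product of their difference with $v_h$ tends to zero.

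Choose $s=s_h\to\infty$ with $s^2\varepsilon_h\to0$ and $sh^2\le1$. Put

$$
R=(\Theta+sM)^{-1},\qquad S=I-R\Theta=sRM .
$$

Since $0<R\le\Theta^{-1}$, these have types $(-,+)$ and $(+,+)$, and $2R-R\Theta R\ge0$. We have the identity

$$
\Theta^{-1}=2R-R\Theta R+S\Theta^{-1}S^H .
$$

Define $Q^0=2R-R\Theta R+S\widehat QS^H$. By the identity and (5.7), $Q^0$ is spectrally equivalent to $\Theta^{-1}$. The sequence

$$
Z=S(\Theta^{-1}-B)S^H=s^2RM(\Theta^{-1}-\Theta_*^{-1})MR+S(\Theta_*^{-1}-B)S^H
$$

is negligible, and it tends to zero in norm if $\mathbf a_*$ is constant. Moreover, $\Theta^{-1}-Q^0=Z+S(B-\widehat Q)S^H$ and $SBS^H\le\Theta^{-1}-Z$. So (5.7) gives

$$
\pm(\Theta^{-1}-Q^0)\le\gamma\Theta^{-1}+(\pm1-\gamma)Z .
$$

By Weyl's inequalities, $[I-Q^0\Theta]\le\gamma$. If $\mathbf a_*$ is constant, then $\|I-Q^0\Theta\|_\Theta\le\gamma+o(1)$.

*Step 3: localization of $R$.* Let $U=\Lambda(e_\xi)$. Lemma 2.3, together with $|e_\xi|=1$ and $sh^2\le1$, gives

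$$
U^H(\Theta+sM)U\le t_\xi(\Theta+sM),\qquad t_\xi=(1+C|\xi|s^{-1/2})^2 .
$$

The same holds with $U^{-1}=U^H$ in place of $U$. Inverting both inequalities yields $\pm(U^HRU-R)\le(t_\xi-1)R$.

Take an even probability density in the Schwartz class whose Fourier transform is supported in the unit disc. Let $R'$ be the mean of $U^HRU$ when $s^{-1/4}\xi$ has this density. Since $(U^HRU)_{ij}=e^{-\mathrm i\xi\cdot(\mathbf x_i-\mathbf x_j)}R_{ij}$, the matrix $R'$ is real, symmetric and local, with range $s^{-1/4}$. Also $\pm(R'-R)\le Cs^{-1/4}\Theta^{-1}$ for small $h$. Therefore

$$
Q=2R'-R'\Theta R'+(I-R'\Theta)\widehat Q(I-\Theta R')
$$

is a Poisson scheme with at most $k$ solves, and $Q-Q^0\to0$ in norm from $V_-$ to $V_+$. It inherits the required properties from $Q^0$. ∎

**Remark 5.7.** Under the assumptions of Theorem 5.6, a Poisson scheme giving a proper cluster exists if and only if the effective tensor is isotropic at every point. In that case one solve suffices, whatever the contrast $a_1/a_0$.

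## 6. Clustering properties in the case of fixed coefficients

For a fixed scalar coefficient the effective tensor is isotropic. Anisotropy can nevertheless appear under dilation about a point.

**Theorem 6.1.** *Let $g:\mathbb R\to\mathbb R$ be bounded, measurable and periodic, and let $\vec\beta_0$ be as in (2.1). Consider either of the following problems, whose coefficients do not depend on the mesh:*

- (D) $a=g(1/|\mathbf x|)$ *with* $\inf g>0$, *and* $\psi=0$. *Put* $\kappa=\langle g\rangle\langle1/g\rangle$.
- (C) $a=1$, *and* $\psi=g(1/|\mathbf x|)$ *with* $\langle g\rangle=0$. *Put* $\kappa=1+\langle g^2\rangle$.

*Every Poisson scheme of depth $k\ge1$ has $\operatorname{rad}(Q)\ge\gamma_k(\kappa)$ in case* (D)*, and $\operatorname{rad}(Q)\ge\rho(\kappa)^k$ in case* (C)*.*

*If $\kappa>1$, the radius remains positive even when each $L^{-1}$ in (4.1) may be replaced by $\Theta(\tau)^{-1}$, with $\tau$ in a fixed finite set of constant symmetric positive definite tensors.*

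*Proof.* Let $\mathcal O$ be the quadrant and $f\in H_-$. Let $u^\delta\in H_0^1(\Omega/\delta)\subset H_+$ solve

$$
-\operatorname{div}(\mathbf a(\delta\mathbf x)\nabla u^\delta)=f\quad\text{in }\Omega/\delta .
$$

These functions are bounded in $H_+$. The form $\int\mathbf a\nabla u\cdot\nabla\bar v$ is invariant under orientation-preserving conformal maps. In the coordinates $(t,\theta)=(\log|\mathbf x|,\arg\mathbf x)$, the oscillating coefficient becomes $g(e^{-t}/\delta)$, which depends only on $t$.

For every bounded periodic $g_1$, we have $g_1(e^{-t}/\delta)\rightharpoonup\langle g_1\rangle$ as $\delta\to0$. Apply Lemma 2.2 on relatively compact subsets. Every weak limit of $u^\delta$ solves $\mathcal A_*u=f$, where $\mathbf a_*$ is given by (2.2) with $\nu=\mathbf x/|\mathbf x|$ and $\lambda_\parallel/\lambda_\perp=\kappa$. By uniqueness in $H_+$, we get $u^\delta\rightharpoonup\mathcal A_*^{-1}f$.

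For fixed $\delta$, the FE solutions on the dilated meshes converge strongly to $u^\delta$. Given $Q$, a diagonal argument provides $\delta_h\to0$ so slowly that $h/\delta_h\to0$, $r_h/\delta_h\to0$, and the FE error tends to zero for every $f$ in a countable dense subset of $H_-$. By uniform boundedness, $A^{-1}f\rightharpoonup\mathcal A_*^{-1}f$ for every $f$.

Proposition 5.4 now gives $C_0\operatorname{rad}(Q)\ge\gamma_k(\kappa)$ for every scheme of depth $k$. This settles case (D). Case (C) follows by taking powers, as in Theorem 5.5.

For the last claim, put $G_\tau=(-\operatorname{div}\tau\nabla)^{-1}$. The proof of Lemma 5.1 uses the solver only through (5.1) and (5.3). Both hold for $\Theta(\tau)^{-1}$ and $G_\tau$, with $\tau$ inserted in the products of gradients. Since $G_\tau$ divides amplitudes by $\omega\cdot\tau\omega$, inequality (5.6) holds with each term (5.5) divided by $j$ such forms. The symbol $q$ is then a rational function of $\omega$, homogeneous of degree $-2$.

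If $\operatorname{rad}(Q)=0$, the form $\omega\cdot\mathbf a_*(\mathbf x)\omega$ must divide a product of the forms $\omega\cdot\tau\omega$ for almost every $\mathbf x$. Real positive definite binary quadratic forms with a common complex linear factor are proportional. So $\mathbf a_*(\mathbf x)$ is proportional to one of the $\tau$. For $\kappa>1$ this happens only on finitely many rays, a contradiction. ∎

For $a=2+\sin(1/|\mathbf x|)$ we have $\kappa=2/\sqrt3>1$. Thus, once the regularity assumed in [14] fails at a single boundary point, it may be impossible to restore the proper cluster by any Poisson scheme.

In the pure diffusion case, some discontinuity is necessary for this. We show it with a reciprocal-coefficient preconditioner, of a kind already used for Maxwell's equations in [10].

**Theorem 6.2.** *Assume (2.1), with $a$ independent of $h$ and $\psi=0$.*

1. *If $a\in C(\overline\Omega)$, the scheme $Q=L^{-1}\Theta(1/a)L^{-1}$ is spectrally equivalent to $\Theta^{-1}$ and has radius zero.*
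2. *If some Poisson scheme of depth one has radius zero, then $a\in H^1_{\rm loc}(\Omega)$.*

*Hence the least depth giving a proper cluster is exactly two for $a\in C(\overline\Omega)\setminus H^1_{\rm loc}(\Omega)$.*

*Proof.* Spectral equivalence follows from $L/a_1\le\Theta(1/a)\le L/a_0$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\nabla V_h$. Then $\nabla(L^{-1}\Theta(b)u)=\Pi(b\nabla u)$, so

$$
\nabla(u-Q\Theta u)=\Pi\,a^{-1}(I-\Pi)(a\nabla u).
$$

Given $\eta>0$, choose a Lipschitz $w$ with $\|a-w\|_\infty\le\eta$. By Lemma 2.3,

$$
\|(I-\Pi)(a\nabla u)\|_0\le\|a\nabla u-\nabla(\Lambda(w)u)\|_0\le\eta\|u\|_++C_\eta\|u\|_0 .
$$

Restricting to the subspaces in (3.1) gives $\operatorname{rad}(Q)\le C\eta$, with $C$ independent of $\eta$. This proves the first claim.

For depth one, (5.5) shows that $q$ is independent of $\omega$ and belongs to $H^1_{\rm loc}$. If the radius is zero, (5.6) with $\mathbf a_*=aI$ gives $q=1/a$. ∎

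## 7. Complexity issues and perspectives

The bounds on the radius translate into bounds for the PHSS and the Preconditioned Conjugate Gradient (PCG) methods.

**Corollary 7.1.** *Consider the setting of Theorem 5.5 with $\psi_h=0$, or case* (D) *of Theorem 6.1, with $\kappa>1$. Let $Q=P^{-1}$ be a Hermitian positive definite Poisson scheme of depth $k$, spectrally equivalent to $\Theta^{-1}$.*

1. *The PHSS bound satisfies $\liminf_{h\to0}\sigma(\alpha^*)\ge\rho(\kappa)^k$. The scheme of Theorem 5.6 attains this value when $\mathbf a_*$ is constant and $\vec\beta_0=0$.*
2. *Let $E_{j,h}$ be the largest relative energy error, over all right-hand sides, after $j$ PCG steps for $\Theta$. Then $\liminf_{h\to0}E_{j,h}\ge\gamma_{jk}(\kappa)$.*

*Proof.* Multiply $Q$ by a bounded sequence of scalars so that the extreme eigenvalues of $Q\,\mathrm{Re}(A)$ are symmetric about $1$. Their distance from $1$ is

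$$
\frac{\varkappa-1}{\varkappa+1}=\frac{2\sigma(\alpha^*)}{1+\sigma(\alpha^*)^2}.
$$

By Remark 4.2 and the lower bound, applied to subsequences, its lower limit is at least $\gamma_k(\kappa)$. This gives the first inequality. Attainment follows from the norm statement in Theorem 5.6.

By Greenbaum's theorem [8], $E_{j,h}$ equals the minimum, over polynomials of degree at most $j$ with $p(0)=1$, of the maximum of $|p|$ on the spectrum of $Q\Theta$. Let $p_h$ be a minimizer. Pass to a subsequence realizing the lower limit, along which the spectra converge in Hausdorff distance to a compact set $\Sigma\subset(0,\infty)$.

By (4.2), every nonconstant polynomial with $p(0)=1$ satisfies $\max_\Sigma|p|\ge\gamma_{k\deg p}(\kappa)>0$. Hence $\Sigma$ is infinite. For small $h$, the $p_h$ are therefore bounded by $1$ at $j+1$ uniformly separated points, so their coefficients are bounded. A further subsequence converges to a polynomial $p$, and $\lim E_{j,h}=\max_\Sigma|p|\ge\gamma_{jk}(\kappa)$. ∎

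As an example, let $a(\mathbf x)=1$ when $\lfloor1/|\mathbf x|\rfloor$ is even, and $a(\mathbf x)=K>1$ otherwise. Then $\kappa=(1+K)^2/(4K)$ and $\rho(\kappa)=\rho(K)^2$. Theorem 6.1 and the Chebyshev iteration preconditioned by $L$ give

$$
\gamma_{2k}(K)\ \le\ \inf_{Q\text{ of depth }k}\operatorname{rad}(Q)\ \le\ \gamma_k(K).
$$

For this coefficient, stable local operations can save at most half of the consecutive Poisson solves prescribed by the classical bound. Similarly, take $a=1$ and $\psi=\mathrm{Pe}\,\sin(1/|\mathbf x|)$. Radius $\varepsilon$ then requires depth at least $\log(1/\varepsilon)/\log(1/\rho(1+\mathrm{Pe}^2/2))$, which grows linearly with $\mathrm{Pe}$.

These results count Poisson solves, and are asymptotic as $h\to0$. The local factors in Theorem 5.6 need not have bounded bandwidth, so we do not claim linear arithmetic cost for that scheme. The lower bounds do not cover multigrid methods or growing coarse spaces, which act on all intermediate scales.

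Two questions remain open. The first is to close the gap of a factor two in depth for the fixed two-valued coefficient above. The second is whether local factors with unbounded energy norms can lower the cluster radius.
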